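# When is instantaneous control optimal in a Boltzmann model of opinion consensus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Boltzmann model of opinion formation of Albi, Herty and Pareschi, in which two interacting agents receive the same control, and ask how far its one-step feedback is from optimal. The control is bounded and not penalized, and the propensity to compromise is a function $\rho$ of the distance between opinions. If $r\rho(r)$ is concave and the initial distribution is symmetric about the desired opinion, the feedback is exactly optimal, for all horizons and all symmetric convex costs at once, also with additive noise. Without noise, and for continuous $\rho$, concavity is also necessary. We then treat arbitrary compactly supported data, without noise and in the quasi-invariant limit, and compute the minimal time to consensus in the worst case over symmetric compromise functions. For pairs it is given by a formula of Erdős–Gallai type. For groups of $k$ agents it grows like $\sqrt{\pi k/2}$ times the initial standard deviation, divided by the bound on the control.

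## 1 Introduction

Equations of Boltzmann type describe how a distribution of opinions evolves through many small binary exchanges [20, 22]. They are also used to study how an outside actor, such as a campaign or an advertiser, can lead a population to a desired opinion. The optimal intervention is usually out of reach, since it requires an adjoint equation to be solved over the whole time horizon. Albi, Herty and Pareschi [3] proposed instead to optimize each encounter on its own. Two agents with opinions $w,v$ leave an encounter with

$$
w'=w+\varepsilon P(w,v)(v-w)+\varepsilon u,\qquad v'=v+\varepsilon P(v,w)(w-v)+\varepsilon u, \tag{1.1}
$$

where $P$ is the propensity to compromise, and $u$ is chosen to minimize the cost of this single step.

Both partners receive the *same* control, which therefore cannot change their disagreement. It acts on the spread of the population only because partners are continually redrawn. In this paper we ask what is the best that such a shared control can do, and whether the one-step feedback achieves it. Opinions are measured from the desired state, and controls satisfy $|u|\le U$.

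Our main result concerns $P=\rho(|w-v|)$ and the one-step feedback with no penalty on $u$. If $r\rho(r)$ is concave and the initial distribution is even, this feedback minimizes every even convex cost at every time (Theorem 3.4). The statement holds for the Boltzmann equation itself, with no limit in $\varepsilon$. It allows additive noise. Among controls that respect the reflection symmetry, it also allows a version of the noise used in [3]. In the noiseless model with continuous $\rho$, concavity is necessary (Theorem 4.1). For bounded confidence interactions, and for data which are not even, the feedback can be beaten even for the quadratic cost.

For general compactly supported data and no noise we determine the minimal time to consensus as $\varepsilon\to0$, in the worst case over symmetric $P$ with $0\le P\le1$ (Theorem 5.2). We also obtain its exact value for constant $P$ and even data. This part allows groups of $k$ agents to share one control, which interpolates between (1.1) and the microscopic problem of [3], where the whole population does.

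The feedback of [3] has been extended to leaders [4] and to media acting on networks [9], and it has been refined by solving two-agent Bellman problems [1, 2]. Such controls are presented as suboptimal, and the convergence results in [1, 2] concern the quasi-invariant limit for a given feedback. The closest performance result we know is due to Herty and Zanella [14]. For a control common to all agents, and under a decay assumption, they bound the receding horizon cost by a multiple of the optimal one. Theorem 3.4 gives equality for a class of nonlinear kinetic models, and Theorem 4.1 identifies that class. The difficulty of optimal control under bounded confidence is documented in [13].

Several ideas are borrowed. Proving optimality of a sign feedback by comparison goes back, for a single diffusion, to Ikeda and Watanabe [15]. Propagation of the convex order is known for McKean–Vlasov equations [5, 19]. The symmetrization of quantiles is a classical device in statistics [8]. Here they must be combined, because an asymmetric control can move the whole population and the order has to be insensitive to this. The static convex set in Section 5 is also known. For pairs it is an affine image of the set of degree functions of graph limits [6, 10, 16], and in general it is a set of reduced forms of voting rules [12, 18]. Our control in that section follows the extremal aiming principle of [17].

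Section 2 sets up the model, Section 3 proves optimality, and Section 4 examines the assumptions. Section 5 is devoted to the time to consensus.

## 2 Boltzmann description with bounded controls

### 2.1 Binary interaction models

We fix $0<\varepsilon<1/2$, $U>0$ and a symmetric Borel function $P:\mathbb R^2\to[0,1]$. A *control* is a Borel function $u(t,w,v)=u(t,v,w)$ with $|u|\le U$. After the exchange (1.1), noise produces

$$
w^*=w'+\Theta_1D(w'),\qquad v^*=v'+\Theta_2D(v'),
$$

where $\Theta_1,\Theta_2$ are independent copies of a random variable $\Theta$. We consider two cases.

- **(N1)** $D$ is constant, possibly zero, and $\Theta$ is bounded and symmetric.
- **(N2)** $D(w)=(1-w^2)_+$ and $\Theta$ is uniform on $[-\theta,\theta]$, with $0<\theta\le1/2$. In this case we admit only even initial data and odd controls, $u(t,-w,-v)=-u(t,w,v)$.

In [3] the function $D$ is evaluated before the exchange. This makes no difference under (N1), while (N2) is a variant with the same formal Fokker–Planck limit.

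Let $Q_u^+(f)$ be the law of $w^*$ when $w,v$ are independent with law $f$. The Boltzmann equation is $\varepsilon\partial_tf=Q_u^+(f)-f$, understood as

$$
f(t)=e^{-t/\varepsilon}f_0+\frac1\varepsilon\int_0^te^{-(t-s)/\varepsilon}Q^+_{u(s)}(f(s))\,ds. \tag{2.1}
$$

Initial data are compactly supported probability measures on $\mathbb R$. Since $Q_u^+$ is Lipschitz in total variation on probability measures, (2.1) has a unique solution, and Picard iterates converge to it in that norm. All moments are locally bounded in time, because $|w^*|\le\max(|w|,|v|)+C$.

### 2.2 The receding horizon feedback

In Sections 2–4 we take $P(w,v)=\rho(|w-v|)$ and call $h(r)=r\rho(r)$ the *influence function*. In the variables $c=(w+v)/2$ and $d=(w-v)/2$, rule (1.1) reads

$$
w'=c+\varepsilon u+G(d),\qquad v'=c+\varepsilon u-G(d),\qquad G(d)=\big(1-2\varepsilon\rho(2|d|)\big)d. \tag{2.2}
$$

Minimizing $\frac14(w'^2+v'^2)+\frac\nu2u^2$ over $|u|\le U$ gives

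$$
u_\nu=-\operatorname{sgn}(c)\min\Big\{U,\frac{\varepsilon|c|}{\nu+\varepsilon^2}\Big\},\qquad \nu\ge0.
$$

Without the bound $U$, and up to constant factors in $u$ and $\nu$, this is the feedback of [3]. We call $u_0$ the *instantaneous control*. It replaces the midpoint $c$ by

$$
S(c)=\operatorname{sgn}(c)(|c|-\varepsilon U)_+ .
$$

**Remark 1.** Under $u_0$ we have $\max(|w'|,|v'|)=|S(c)|+|G(d)|\le\max(|w|,|v|)$. Hence $u_0$ keeps opinions in $[-1,1]$ when $D=0$ or (N2) holds. We impose no such constraint on competing controls.

## 3 Optimality of the instantaneous control

### 3.1 An order between opinion distributions

Let $\mathcal C$ be the set of even convex functions of polynomial growth. For probability measures $f,g$ with finite moments of all orders, and $g$ even, we write $f\succeq g$ if

$$
\int\psi(w-z)\,df(w)\ge\int\psi\,dg\qquad\text{for all }\psi\in\mathcal C,\ z\in\mathbb R. \tag{3.1}
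$$

Thus $f$ is more spread out than $g$, wherever it is centered. If $f$ is even it suffices to check $z=0$, since the left side is then even and convex in $z$.

Let $X:(0,1)\to\mathbb R$ be the quantile function of $f$. We denote by $\hat f$ the law of

$$
\hat X(x)=\tfrac12\big(X(x)-X(1-x)\big)
$$

under Lebesgue measure. It is even, and $\hat f=f$ when $f$ is even.

**Lemma 3.1.** *We have $f\succeq\hat f$. Moreover, let $f\succeq g$, and let $\Psi$ be a convex function on $\mathbb R^2$ of polynomial growth with $\Psi(-w,-v)=\Psi(w,v)$. Then for all $z$*

$$
\iint\Psi(w-z,v-z)\,df\,df\ge\iint\Psi\,dg\,dg .
$$

*Proof.* The point $(\hat X(x),\hat X(y))$ is the midpoint of $(X(x)-z,\,X(y)-z)$ and $-(X(1-x)-z,\,X(1-y)-z)$. Therefore

$$
\iint\Psi(w-z,v-z)\,df\,df\ge\iint\Psi\,d\hat f\,d\hat f. \tag{3.2}
$$

The choice $\Psi(w,v)=\psi(w)$ gives $f\succeq\hat f$.

Now fix $\lambda\ge0$. The intervals $J_x=[X(1-x),X(x)]$, for $1/2\le x<1$, are nested and have length $2\hat X(x)$. Hence there is an interval $J=[z_\lambda-\lambda,z_\lambda+\lambda]$ which contains every $J_x$ of length at most $2\lambda$ and is contained in all the others. In either case

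$$
\operatorname{dist}(X(x),J)+\operatorname{dist}(X(1-x),J)=2(\hat X(x)-\lambda)_+ .
$$

Integrating over $(1/2,1)$ and using $f\succeq g$, we obtain

$$
\int(|w|-\lambda)_+\,d\hat f=\int(|w-z_\lambda|-\lambda)_+\,df\ge\int(|w|-\lambda)_+\,dg .
$$

Every even convex function is a constant plus a positive mixture of the functions $(|w|-\lambda)_+$. As $\hat f$ and $g$ are even, it follows that $\int\varphi\,d\hat f\ge\int\varphi\,dg$ for every convex $\varphi$ of polynomial growth. Applying this to each variable on the right of (3.2) concludes the proof. ∎

The noise acts on test functions through $\mathcal N\psi(w)=\mathbb E\,\psi(w+\Theta D(w))$.

**Lemma 3.2.** *Under (N1) or (N2), $\mathcal N$ maps $\mathcal C$ into itself.*

*Proof.* Evenness and growth are clearly preserved, and so is convexity under (N1).

Under (N2), the noise leaves $[-1,1]$ invariant and vanishes outside it. So $\mathcal N$ fixes affine functions and the functions $(w-\lambda)_+$ with $|\lambda|\ge1$. It remains to show that $n=\mathcal N(\cdot-\lambda)_+$ is convex when $|\lambda|<1$.

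This function is affine near $\pm1$ and beyond. On $(-1,1)$, with $\xi_0=(\lambda-w)/(1-w^2)$, its derivative is the locally Lipschitz function

$$
n'(w)=\frac1{2\theta}\int_{-\theta}^{\theta}(1-2\xi w)\mathbf 1_{\{\xi>\xi_0\}}\,d\xi .
$$

We have $n''=0$ almost everywhere on $\{|\xi_0|\ge\theta\}$. On the complement,

$$
2\theta(1-w^2)\,n''=(1-2\xi_0w)^2+\xi_0^2(1-w^2)-\theta^2(1-w^2).
$$

The minimum over $\xi_0\in\mathbb R$ of the sum of the first two terms is $(1-w^2)/(1+3w^2)\ge(1-w^2)/4$. Since $\theta\le1/2$, we get $n''\ge0$. ∎

### 3.2 Comparison of controlled solutions

The key observation is that control and compromise enter (2.2) in the same way. One shrinks the half-sum of the opinions, and the other shrinks the half-difference.

**Proposition 3.3.** *Let $h$ be concave on $[0,\infty)$ and let $f\succeq g$. Under (N1), $Q_u^+(f)\succeq Q^+_{u_0}(g)$ for every control $u$. Under (N2) the same holds if $f$ is even and $u$ is odd.*

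*Proof.* Fix $\psi\in\mathcal C$ and put

$$
\Gamma(a,b)=\tfrac12\big[\mathcal N\psi(a+b)+\mathcal N\psi(a-b)\big].
$$

By Lemma 3.2, $\Gamma$ is convex and even in each variable, hence nondecreasing in $|a|$ and in $|b|$.

The function $|S|$ is convex. The function $|G(d)|=|d|-\varepsilon h(2|d|)$ is even, nonnegative, convex on $[0,\infty)$ and zero at the origin, so it is convex on $\mathbb R$. It follows that

$$
\Psi(w,v)=\Gamma\big(|S(c)|,|G(d)|\big)
$$

is jointly convex, and $\Psi(-w,-v)=\Psi(w,v)$.

Under (N1), $\mathcal N$ commutes with translations. Under (N2), $Q_u^+(f)$ is even and we need only $z=0$. In both cases, by the symmetry between the partners,

$$
\int\psi(w-z)\,dQ_u^+(f)=\iint\Gamma\big(c-z+\varepsilon u,G(d)\big)\,df\,df\ge\iint\Psi(w-z,v-z)\,df\,df,
$$

since $|c-z+\varepsilon u|\ge|S(c-z)|$. By Lemma 3.1 the right side is at least $\iint\Psi\,dg\,dg=\int\psi\,dQ^+_{u_0}(g)$. Finally, $Q^+_{u_0}(g)$ is even because $u_0$ is odd. ∎

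**Theorem 3.4.** *Assume that $h$ is concave on $[0,\infty)$ and that (N1) or (N2) holds. Let $f$ solve (2.1) with datum $f_0$ and any admitted control. Let $g$ solve it with datum $\hat f_0$ and control $u_0$. Then*

$$
f(t)\succeq g(t)\qquad\text{for all }t\ge0.
$$

*In particular, if $f_0$ is even, $u_0$ minimizes $\int\psi\,df(t)$ for all $t\ge0$ and all $\psi\in\mathcal C$ simultaneously.*

*Proof.* Let $g^n$ be the Picard iterates for $g$, starting from $g^0(t)=\delta_0$. They are even, and $f(t)\succeq\delta_0$.

Suppose that $f(s)\succeq g^n(s)$ for all $s$. Then $Q^+_{u(s)}(f(s))\succeq Q^+_{u_0}(g^n(s))$ by Proposition 3.3, and $f_0\succeq\hat f_0$ by Lemma 3.1. The inequalities (3.1) are linear in the pair of measures, so (2.1) gives $f(t)\succeq g^{n+1}(t)$.

Each $\psi\in\mathcal C$ is continuous and bounded below, so $\int\psi\,dg(t)\le\liminf_n\int\psi\,dg^n(t)$. The claim follows. ∎

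The theorem covers constant $P$, including the main example $P=1$ of [3], and $\rho(r)=(1+r)^{-\beta}$ for $0\le\beta\le1$.

**Remark 2.** Suppose that $D=0$ or (N2) holds, that $\rho$ is Lipschitz, and that $f(t)$ is supported in $[-1,1]$ for all $t$. Then concavity on $[0,2]$ is enough. Indeed only $|d|\le1$ occurs, and in the proof $|G|$ may be replaced by a convex extension from that interval.

**Remark 3.** The kinetic form of the functional in [3] is

$$
J_\nu(u)=\int_0^T\Big(\frac12\int w^2\,df+\frac\nu2\iint u^2\,df\,df\Big)dt .
$$

For even data, Theorem 3.4 gives $J_0(u_0)=\min J_0$, and hence $J_\nu(u_0)\le\inf J_\nu+\nu TU^2/2$. In the scaling $\nu=\kappa\varepsilon$ of [3], the gap is $O(\varepsilon)$.

The same proof shows that, for even data, the solutions generated by $u_\nu$ become more concentrated in the order (3.1) as $\nu$ decreases. One takes $z=0$ and replaces $|S(c)|$ by $\max\{|c|-\varepsilon U,\ \nu|c|/(\nu+\varepsilon^2)\}$, which is convex in $c$ and nondecreasing in $\nu$.

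### 3.3 Stationary solutions

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, suppose that some admitted time-independent control has a stationary solution $f_\infty$ with finite moments, even in case (N2). Then $u_0$ has an even stationary solution $g_\infty$ such that $f_\infty\succeq g_\infty$ for every such control and every such $f_\infty$.*

*Proof.* Put $g^0=\delta_0$ and $g^{n+1}=Q^+_{u_0}(g^n)$. Proposition 3.3 gives $f_\infty\succeq g^n$ and $g^{n+1}\succeq g^n$ by induction. Thus the moments of $g^n$ are bounded and the integrals $\int(|w|-\lambda)_+\,dg^n$ converge. These integrals determine an even measure, so $g^n$ converges weakly, with all its moments, to some $g_\infty$. The function $h$ is concave with $0\le h(r)\le r$, hence continuous. The interaction rule is therefore continuous, and $g_\infty=Q^+_{u_0}(g_\infty)$. ∎

**Remark 4.** The following computation is formal and is not used later. Let $\varepsilon\to0$ with $\mathbb E\Theta^2=\varepsilon\varsigma$. Then $u_0\to-U\operatorname{sgn}(w+v)$. For an even density with distribution function $F$, this produces the drift $U(1-2F)$. When $P=0$ the stationary Fokker–Planck equation becomes $\frac\varsigma2D^2F'=UF(1-F)$, so that

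$$
F(w)=\Big[1+\exp\Big(-\frac{2U}{\varsigma}\int_0^w\frac{dv}{D(v)^2}\Big)\Big]^{-1}.
$$

For constant $D>0$ this is a logistic law.

## 4 Other compromise functions and initial data

We now take $D=0$ and show that neither concavity nor evenness can be dropped. All the examples use the same perturbation of $u_0$.

Let $f_0$ give mass $\mu$ to each of the points $\pm a$, where $a>0$, and put $x=G(a)$. Let $u$ coincide with $u_0$ except on the pair $\{a,-a\}$, where $u_0=0$ and we set $\varepsilon u=z\in(0,\varepsilon U]$. This pair is then sent to $z\pm x$ instead of $\pm x$. We write

$$
[\varphi]_z=\varphi(x+z)+\varphi(-x+z)-\varphi(x)-\varphi(-x).
$$

For a time-independent control, the solution is given by Wild's sum (see [20]),

$$
e^{-t/\varepsilon}\sum_{n\ge0}y^nq_n,\qquad y=1-e^{-t/\varepsilon},\qquad q_0=f_0,\qquad q_{n+1}=\frac1{n+1}\sum_{j=0}^nQ^+(q_j,q_{n-j}).
$$

Here $Q^+(\cdot,\cdot)$ is the symmetric bilinear form of the gain operator. Each $q_n$ is a probability measure whose support has radius $O(n+1)$.

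Given $\psi\in\mathcal C$, let

$$
\Psi(w,v)=\tfrac12\big[\psi(S(c)+G(d))+\psi(S(c)-G(d))\big],\qquad\Lambda(w)=\int\Psi(w,v)\,df_0(v).
$$

Let $f$ and $g$ be the solutions for $u$ and $u_0$ with datum $f_0$. Their terms $q_1$ differ by $\mu^2(\delta_{x+z}+\delta_{-x+z}-\delta_x-\delta_{-x})$, and $q_2=Q^+(f_0,q_1)$. Consequently

$$
e^{t/\varepsilon}\int\psi\,d(f-g)(t)=\mu^2[\psi]_z\,y+\big(\mu^2[\Lambda]_z+R\big)y^2+O(y^3), \tag{4.1}
$$

uniformly in $z$ and for bounded initial supports. The term $R$ comes from using the modified rule at the second interaction, and $|R|\le[\psi]_z$.

**Theorem 4.1.** *Let $D=0$ and let $\rho$ be continuous. The control $u_0$ minimizes $\int\psi\,df(t)$ for all even compactly supported data on $\mathbb R$, all $t>0$ and all $\psi\in\mathcal C$ if and only if $h$ is concave on $[0,\infty)$.*

*Proof.* Sufficiency is Theorem 3.4. Suppose that $h$ is not concave. Then $h$ lies strictly below one of its chords somewhere. Let $x>0$ be the largest point of that chord's interval at which $h$ minus the chord is minimal. For all small $z>0$,

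$$
h(x+z)+h(x-z)-2h(x)>0. \tag{4.2}
$$

Since $G$ is continuous, $G(0)=0$ and $G(a)\ge(1-2\varepsilon)a$, we can choose $a>0$ with $G(a)=x$. We take

$$
f_0=(1-2\mu)\delta_0+\mu(\delta_a+\delta_{-a}),\qquad\psi(w)=(|w|-\lambda)_+,
$$

and choose $\lambda$ as follows. Note that $G(w/2)=w/2-\varepsilon h(w)>0$ for $w>0$.

If $x>2\varepsilon U$, then $S(x/2)>0$. We take $\lambda$ strictly between $|S(x/2)-G(x/2)|$ and $S(x/2)+G(x/2)$. For $w$ near $x$ we then have

$$
\Psi(w,0)=\tfrac12\big(w-\varepsilon U-\varepsilon h(w)-\lambda\big).
$$

If $x\le2\varepsilon U$, then $S(x/2)=0$. We take $\lambda=0$, and for $w$ near $x$

$$
\Psi(w,0)=\max\{S(w/2),G(w/2)\}=w/2-\varepsilon h(w).
$$

In both cases $\lambda<x$, so $[\psi]_z=0$ for small $z$. Since $\Psi(\cdot,0)$ is even, (4.2) gives $[\Psi(\cdot,0)]_z<0$. Fix such a $z$. As $[\Lambda]_z=[\Psi(\cdot,0)]_z+O(\mu)$, we have $[\Lambda]_z<0$ for small $\mu$. Then (4.1) is negative for all small $t>0$. ∎

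The next statement concerns the quadratic cost of [3].

**Proposition 4.2.** *Let $D=0$. In each of the following cases there are a datum and a horizon for which $u_0$ does not minimize $J_0$:*

*(i) $P=\mathbf 1_{\{|w-v|\le\Delta\}}$ with $\Delta>0$, and the datum is even;*

*(ii) $P=0$, and the datum is not even.*

*Proof.* We take $\psi=w^2$, so that $[\psi]_z=2z^2$ and $\Psi=S(c)^2+G(d)^2$.

(i) Use the three-point datum above with $a=\Delta+z/2$, so that $x=a$. An agent at $x-z$ interacts with one at $0$, whereas agents at $x$ and $x+z$ do not. Hence

$$
[\Psi(\cdot,0)]_z\to-\varepsilon(1-\varepsilon)\Delta^2\qquad\text{as }z\to0.
$$

For a small fixed $\mu$, the right side of (4.1) is thus at most $Cz^2y-c_0y^2+Cy^3$, with $c_0>0$ and $C$ independent of small $z$. Multiply by $e^{-t/\varepsilon}$ and integrate over $[0,T]$. The result is negative if we choose first $T$ and then $z$ small.

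(ii) Take $f_0=(1-2\mu)\delta_b+\mu(\delta_a+\delta_{-a})$ with $b>a+2\varepsilon U$. Again $x=a$. Near $w=\pm a$ we have $\partial_w\Psi(w,b)=w-\varepsilon U$. Since $\Psi$ is locally Lipschitz,

$$
[\Lambda]_z=-2\varepsilon Uz+O(z^2+\mu z).
$$

The rule $(w,v)\mapsto S(c)+d$ is $1$-Lipschitz in the maximum norm, and the modified rule differs from it by at most $z$. By induction, the two measures $q_n$ can be coupled within distance $nz$. The remainder in (4.1) is therefore $O(zy^3)$. For small $\mu$ the right side is at most $z(Czy-c_0y^2+Cy^3)$, and we conclude as in (i). ∎

## 5 Minimal time to consensus

### 5.1 Interactions in groups

In this section $D=0$, the datum need not be even, and $P$ is any symmetric Borel function with values in $[0,1]$. Agents meet in groups of $k\ge2$, with

$$
w_1^*=w_1+\varepsilon\xi,\qquad\xi=\frac1{k-1}\sum_{j=2}^kP(w_1,w_j)(w_j-w_1)+u(t,w_1,\dots,w_k).
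$$

The control is symmetric in the $k$ opinions, and $|u|\le U$. Equation (2.1) keeps its form, with $Q_u^+(f)$ the law of $w_1^*$. We define $T_k$ as the infimum of the times $T$ for which there are controls $u^\varepsilon$ whose solutions satisfy

$$
\int w^2\,df^\varepsilon(T)\to0\qquad\text{as }\varepsilon\to0 .
$$

The mean velocities that a shared control can give to a population $f$ form the set

$$
\mathcal B(f)=\Big\{b(w)=\int a(w,w_2,\dots,w_k)\,df^{\otimes(k-1)}:\ a\text{ symmetric},\ |a|\le U\Big\}.
$$

It is convex, symmetric and weakly compact in $L^2(f)$. Let $W_1,\dots,W_k$ be independent with law $f$. By symmetry, $\int\phi b\,df=\mathbb E\big[a\cdot\frac1k\sum_i\phi(W_i)\big]$. So the support function of $\mathcal B(f)$ is

$$
H_k(\phi)=U\,\mathbb E\Big|\frac1k\sum_{i=1}^k\phi(W_i)\Big| .
$$

By the Hahn–Banach theorem, its gauge is

$$
\|b\|_k=\inf\{r>0:b\in r\mathcal B(f)\}=\sup_{\phi\ne0}\frac{\int\phi b\,df}{H_k(\phi)}. \tag{5.1}
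$$

We denote by $\tau_k$ the gauge of the identity function $w$ when $f=f_0$.

**Lemma 5.1.** *Put $C_k=1+\sqrt{8k}$.*

*(i) We have $U\int|\phi|\,df\le C_kH_k(\phi)$, and hence $\|b\|_k\le C_k\|b\|_\infty/U$. A constant $m$ has gauge $|m|/U$.*

*(ii) If $(W,V)$ has marginals $f,f'$ and $b\in\mathcal B(f)$, then $v\mapsto\mathbb E[b(W)\mid V=v]$ belongs to $\mathcal B(f')$.*

*Proof.* (i) Jensen's inequality gives $U|\mathbb E\phi|\le H_k(\phi)$, with equality for constant $\phi$. This proves the last claim. Let $\eta_i=\phi(W_i)-\phi(W_i')$, where the $W_i'$ are further independent copies. The $\eta_i$ are independent and symmetric. Khintchine's inequality $\mathbb E|\sum\pm a_i|\ge2^{-1/2}(\sum a_i^2)^{1/2}$ for independent random signs [21] gives

$$
\frac{2k}{U}H_k(\phi)\ge\mathbb E\Big|\sum\eta_i\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum\eta_i^2\Big)^{1/2}\ge\sqrt{\frac k2}\;\mathbb E|\eta_1|\ge\sqrt{\frac k2}\;\mathbb E|\phi-\mathbb E\phi| .
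$$

Adding the bounds on $|\mathbb E\phi|$ and $\mathbb E|\phi-\mathbb E\phi|$ proves the first claim.

(ii) Let $a$ generate $b$, and take $k$ independent copies of $(W,V)$. The conditional expectation of $a(W_1,\dots,W_k)$ given $V_1,\dots,V_k$ is symmetric, is bounded by $U$, and generates the required function. ∎

### 5.2 Computation of the minimal time

For $0<\gamma\le1$ put $\ell_\gamma=\gamma^{-1}\log(1+\gamma\tau_k)$, and put $\ell_0=\tau_k$.

**Theorem 5.2.** *Let $f_0$ be compactly supported and let $0\le\gamma\le1$.*

*(a) If $P\ge\gamma$, and either $\gamma=0$ or $f_0$ has mean zero, then $T_k\le\ell_\gamma$.*

*(b) If $P\equiv\gamma$, and either $\gamma=0$ or $f_0$ is even, then $T_k=\ell_\gamma$.*

*(c) If $P(w,v)=0$ for $|w-v|>\Delta$, then $\tau_k/(1+C_k\Delta/U)\le T_k\le\tau_k$.*

*In particular, $\tau_k$ is the maximum of $T_k$ over all symmetric $P$ with values in $[0,1]$.*

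*Proof.* We may assume $\tau=\tau_k>0$, since otherwise $f_0=\delta_0$.

Given a control, let $W_t$ be the process with initial law $f_0$ which, at rate $1/\varepsilon$, draws $k-1$ independent partners from $f(t)$ and jumps by $\varepsilon\xi$. Its law is $f(t)$, because both solve the same linear equation. Let $W_t^1=W_t,W_t^2,\dots,W_t^k$ be independent copies of the process, and let $\xi_t$ be $\xi$ evaluated at these opinions. Since $|\xi|\le U+2\max_i|w_i|$, Gronwall's lemma bounds $\mathbb EW_t^4$ on bounded time intervals, uniformly in $\varepsilon$ and $u$. We write

$$
L^P\varphi(w)=\int P(w,v)\big(\varphi(v)-\varphi(w)\big)\,df(v),
$$

where $f$ is the current distribution, and $\langle\cdot,\cdot\rangle$ for the product in $L^2(f)$. As $P$ is symmetric and nonnegative, $\langle\varphi,L^P\varphi\rangle\le0$.

*Lower bounds.* For $\phi\in L^2(f_0)$ put $Y(t)=\mathbb E[\phi(W_0)W_t]$. Then $Y'=\mathbb E[\phi(W_0)\xi_t]$. By symmetry, the control contributes

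$$
\mathbb E\Big[u(t,W_t^1,\dots,W_t^k)\,\frac1k\sum_i\phi(W_0^i)\Big]\ge-H_k(\phi).
$$

If consensus is reached at time $T$, then $Y(T)\to0$ as $\varepsilon\to0$.

In case (c) the compromise term is bounded by $\Delta$, so Lemma 5.1 gives $Y'\ge-(1+C_k\Delta/U)H_k(\phi)$. The lower bound follows from (5.1). Taking $\Delta=0$ gives the lower bound in (b) for $\gamma=0$.

If $P\equiv\gamma>0$ and $\phi$ has mean zero, then $Y'\ge-\gamma Y-H_k(\phi)$, whence

$$
e^{\gamma T}\ge1+\gamma Y(0)/H_k(\phi).
$$

When $f_0$ is even, replacing $\phi$ by its odd part preserves $Y(0)$ and does not increase $H_k$. The supremum defining $\tau$ may thus be taken over odd $\phi$, and $T\ge\ell_\gamma$.

*Upper bound.* It remains to prove (a). Let $m$ be the mean of $f_0$ and $I$ the convex hull of its support. Define

$$
\mathcal A(f)=\Big\{b\in\mathcal B(f):\ \tau b\in I\ \ f\text{-a.e.},\quad\tau\int b\,df=m\Big\}.
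$$

These sets are convex and weakly compact, they contain the constant $m/\tau$, and $w/\tau\in\mathcal A(f_0)$. They inherit the conditioning property of Lemma 5.1(ii).

In particular, if $b\in\mathcal A(f)$ then $b+L^{P-\gamma}b\in\mathcal A(f)$. Indeed, this function is a conditional expectation of $b$ under the coupling of $f$ with itself which moves $w$ to $v$ according to $(P(w,v)-\gamma)\,df(v)$, and otherwise leaves it in place.

Let $r$ solve $r'=-1-\gamma r$ with $r(0)=\tau$, so that $r(\ell_\gamma)=0$. Divide $[0,\ell_\gamma]$ by points $t_n$ into equal steps of length $\delta\le\varepsilon^3$. Having constructed the solution up to $t_n$, set

$$
e_n=\min_{b\in\mathcal A(f(t_n))}\int\big(w-r(t_n)b(w)\big)^2\,df(t_n).
$$

Thus $e_0=0$. Let $b_n$ be a minimizer, generated by $a_n$, and use the control $-a_n$ on $[t_n,t_{n+1})$.

Write $r_n=r(t_n)>0$ and $\phi=w-r_nb_n$. Minimality gives $\langle\phi,b-b_n\rangle\le0$ for all $b\in\mathcal A(f(t_n))$, and therefore $\langle\phi,L^{P-\gamma}b_n\rangle\le0$. Also $L^\gamma b_n=-\gamma b_n$, because either $\gamma=0$ or $b_n$ has mean zero. Hence

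$$
\langle\phi,L^Pw\rangle=\langle\phi,L^P\phi\rangle+r_n\langle\phi,L^Pb_n\rangle\le-\gamma r_n\langle\phi,b_n\rangle. \tag{5.2}
$$

On the current step put $Z_t=W_t-r(t)b_n(W_{t_n})$. Then

$$
\frac d{dt}\mathbb EZ_t^2=2\,\mathbb E\Big[Z_t\big(\xi_t-r'(t)b_n(W_{t_n})\big)\Big]+\varepsilon\,\mathbb E\xi_t^2 .
$$

At $t=t_n$ the first expectation equals $\langle\phi,L^Pw+\gamma r_nb_n\rangle$, which is nonpositive by (5.2).

During the step this expectation changes by $O(\varepsilon)$. Indeed, if none of the $k$ copies jumps, only $r$ and $r'$ change, by $O(\delta)$. The opposite event has probability at most $k\delta/\varepsilon\le k\varepsilon^2$. It contributes $O(\varepsilon)$ by the Cauchy–Schwarz inequality and the bound on fourth moments. Thus $\mathbb EZ_{t_{n+1}}^2\le e_n+C\varepsilon\delta$.

Conditioning $b_n(W_{t_n})$ on $W_{t_{n+1}}$ gives an element of $\mathcal A(f(t_{n+1}))$. By Jensen's inequality, $e_{n+1}\le\mathbb EZ^2_{t_{n+1}}$. Summing over the steps and using $r(\ell_\gamma)=0$, we obtain $\int w^2\,df(\ell_\gamma)\le C\varepsilon$. ∎

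**Remark 5.** No regularity of $P$ was used, so (c) applies to the bounded confidence model. If $f_0$ is supported in $[-1,1]$, then $r_nb_n$ takes values in that interval. At the times $t_n$, the opinions therefore stay within $O(\sqrt\varepsilon)$ of $[-1,1]$ in $L^2$.

### 5.3 Explicit formulas

**Proposition 5.3.** *Let $f_0$ be compactly supported, with quantile function $X$ and standard deviation $\sigma_0$. Then*

$$
\tau_2=\frac1U\sup_{\substack{p,q\ge0\\0<p+q\le1}}\frac{\int_{1-p}^1X\,dx-\int_0^qX\,dx}{p+q-2pq},\qquad\qquad\lim_{k\to\infty}\frac{\tau_k}{\sqrt k}=\sqrt{\frac\pi2}\,\frac{\sigma_0}U .
$$

The first identity is a continuum form of the Erdős–Gallai inequalities as written by Koren [16]; see also [6]. The constant in the second is the one familiar from the influence of a single voter in a majority vote [11].

*Proof.* In (5.1) we may let $\phi$ be any square integrable function of $x\in(0,1)$. Conditioning it on $X$ preserves $\int\phi X\,dx$ and does not increase $H_k$.

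Put $\phi_\lambda=\operatorname{sgn}(\phi)\mathbf 1_{\{|\phi|>\lambda\}}$. Then $\phi=\int_0^\infty\phi_\lambda\,d\lambda$. Checking equal and opposite signs separately, we also find

$$
|\phi(x)+\phi(y)|=\int_0^\infty|\phi_\lambda(x)+\phi_\lambda(y)|\,d\lambda .
$$

So for $k=2$ it suffices to consider $\phi=\mathbf 1_A-\mathbf 1_B$, with disjoint sets of measures $p$ and $q$. For such $\phi$ we have $H_2(\phi)=U(p+q-2pq)$, and $\int\phi X\,dx$ is largest when $A=(1-p,1)$ and $B=(0,q)$. This proves the first identity.

For the second, let $m$ be the mean of $f_0$. If $\sigma_0=0$, then $\tau_k=|m|/U$. Otherwise take $\phi=w-m$ in (5.1). The numerator is $\sigma_0^2$, and $H_k(\phi)\sim U\sigma_0\sqrt{2/(\pi k)}$ by the central limit theorem. This gives the lower bound.

For the upper bound, let $\chi$ be smooth, odd and increasing, with $|\chi|\le1$ and bounded derivatives. Take

$$
a=U\chi\Big(\frac1{\sigma_0\sqrt k}\sum_{i=1}^k(w_i-m)\Big).
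$$

By Taylor's formula, this generates

$$
b(w)=U\alpha_k+U\beta_k\frac{w-m}{\sigma_0\sqrt k}+O(1/k),
$$

uniformly on the support of $f_0$. Here $\alpha_k\to\mathbb E\chi(Z)=0$ and $\beta_k\to\mathbb E\chi'(Z)=\mathbb E[Z\chi(Z)]$, with $Z$ standard normal. Since $\|b\|_k\le1$, Lemma 5.1(i) yields

$$
\frac{U\beta_k}{\sigma_0\sqrt k}\,\|w-m\|_k\le1+|\alpha_k|+O(k^{-1/2}).
$$

Finally, $\tau_k\le\|w-m\|_k+|m|/U$, and $\mathbb E[Z\chi(Z)]\to\sqrt{2/\pi}$ as $\chi$ tends to the sign function. ∎

Let $M$ be the largest value of $|w|$ on the support of $f_0$. For $P=0$, controlling each agent separately gives consensus in time $M/U$. The formula for pairs gives

$$
M/U\le\tau_2\le2M/U,
$$

since $p+q-2pq\ge(p+q)/2$. Both ends are attained. For the uniform distribution on $[-1,1]$ the numerator is $p+q-p^2-q^2$, so $\tau_2=1/U$ and sharing the control costs no time. For two equal camps at $\pm1$ we get $\tau_2=2/U$. When $P=1$, the corresponding minimal times are $\log(1+1/U)$ and $\log(1+2/U)$.

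For large groups and $\sigma_0>0$, the minimal time grows like $\sqrt k$ when $P=0$, and like $(\log k)/(2\gamma)$ when $P\equiv\gamma>0$ and $f_0$ is even. This divergence agrees with the microscopic problem of [3]. There, for translation invariant $P$, a control common to everybody has no effect on the differences of opinion.

## 6 Conclusions

For a population that is symmetric about the desired opinion, and a concave influence function, the unpenalized one-step feedback solves the full control problem for the Boltzmann equation. Without noise, concavity characterizes this property among continuous compromise functions depending on distance. For general data and no noise, the worst-case time to consensus in the quasi-invariant limit is given by a static formula.

We have not treated non-symmetric compromise functions, such as the Sznajd-type model in [3], or non-odd controls under the noise (N2). A positive penalty on the control is covered only up to the error in Remark 3. The exact minimal time for a fixed confidence bound also remains open.
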